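# On the tightness of separable decomposition functions for multivariate polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much tightness is lost when a polynomial in $n$ variables is given a mixed monotone decomposition function of the separable form $q(x)-r(y)$. The loss on a box is the width of the best separable enclosure divided by the width of the true range. For each fixed degree $d\ge2$, the worst-case loss is of order $(\ln n)^{d-1}$. For quadratics it is $\frac{\pi}{2G}\ln n+O(1)$, where $G$ is Catalan's constant. For $d\ge2\log_2n$ it is of order $nd$. The lower bounds hold for arbitrary increasing $q$ and $r$. The optimal width is approached by globally increasing polynomials with Gram matrix certificates, although their degree is not bounded here. A consequence for reachable set over-approximation and three examples are included.

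**Key words:** polynomial systems, mixed monotonicity, Jordan decomposition, reachable sets, triangular truncation.

## 1 Introduction

A mixed monotone decomposition function splits the dependence of a function on its argument into an increasing part and a decreasing part. Two evaluations of it enclose the range of the function on a box, and iterating this enclosure over-approximates reachable sets [5]. The quality of the result depends on which decomposition function is used. A tight one can be defined implicitly [16], but evaluating it amounts to global optimization over the box.

The simplest decomposition functions are separable, meaning $g(x,y)=q(x)-r(y)$ with $q$ and $r$ increasing. This form underlies monotonic optimization [14]. It is also the form supplied by the Jordan decomposition, which was brought into mixed monotonicity in [15] with the warning that it can be conservative.

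Tahir [13] used Gram matrices to give every univariate polynomial a separable polynomial decomposition function that is valid globally. For multivariate polynomials he used a different construction, which is not separable, and he left tightness for future work. This raises the question of whether the separable form can be kept in $n$ variables, and at what cost. In one variable, the best separable enclosure is at most $d$ times too wide. In $n$ variables, the usual construction from Jacobian bounds can be too wide by a factor of order $n$, already for cubics (Example 2).

The closest quantitative results come from other areas. The logarithmic growth of triangular truncation of matrices [8,2,10] is the mechanism behind the quadratic case. At a single point, the sum of the absolute partial derivatives of a bounded polynomial has a dimension-free bound [11,7], but the quantity needed here follows a moving point. Bounded polynomials on a chain of vertices also occur in query complexity [3,4]. Those works bound the degree needed to alternate at every step of the chain, and they do not determine the variation at a fixed degree.

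The contribution of this paper is the worst-case cost of separability on a box. It is $\Theta((\ln n)^{d-1})$ for fixed $d\ge2$ and $\Theta(nd)$ for $d\ge2\log_2n$ (Theorem 1). The leading constant is found for $d=2$ (Theorem 3). For fixed $d\ge 2$, it is also shown that $(\ln n)^{-(d-1)}$ is the order of the Lipschitz constant that a polynomial map fixing the origin may have if a separable over-approximation started from the cube is to be guaranteed to converge (Corollary 1).

## 2 Preliminaries

### 2.1 Notation

The cube $[-1,1]^n$ is denoted by $Q$ and the all-ones vector by $\mathbf 1$. Inequalities between vectors are element-wise, and "increasing" means nondecreasing in each coordinate. For $p:Q\to\mathbb R$, let
$$\operatorname{osc}(p)=\max_Qp-\min_Qp .$$
The Lipschitz constant of $p$ on $Q$ for the norm $\|\cdot\|_\infty$ is denoted by $\operatorname{Lip}(p)$. For smooth $p$ it equals $\max_Q\|\nabla p\|_1$. For vector-valued $f$, set $\operatorname{Lip}(f)=\max_i\operatorname{Lip}(f_i)$.

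Let $\beta(s)=\sum_{j\ge0}(-1)^j(2j+1)^{-s}$. Then $0<\beta(d)<1$ for $d\ge2$, and $G=\beta(2)\approx0.916$ is Catalan's constant.

### 2.2 Polynomials and Gram matrices

Two classical estimates for polynomials on the cube will be needed.

**Lemma 1.** *Let $p$ be a real polynomial of degree at most $d\ge1$.*

1. *$\operatorname{Lip}(p)\le d^2\max_Q|p|$, and hence $\operatorname{Lip}(p)\le\frac12d^2\operatorname{osc}(p)$.*
2. *If $w\in\mathbb C^n$ and $\|w\|_\infty\le R$, then $\|\nabla p(w)\|_1\le(2R+1)^{d-1}\operatorname{Lip}(p)$.*

*Proof.* Part 1 is Markov's inequality for the unit ball of a real normed space [11]. Its second form follows by subtracting a constant.

Part 2 is the usual Bernstein–Walsh argument. Let $\rho=2R+1$. Since $(\rho\pm\rho^{-1})/2\ge R$, one can write $w=(\rho c+\rho^{-1}\bar c)/2$ with $c\in\mathbb C^n$ and $\|c\|_\infty\le1$. The function
$$\zeta\mapsto\zeta^{d-1}\nabla p\big((\zeta^{-1}c+\zeta\bar c)/2\big)$$
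is a polynomial in $\zeta$. For $|\zeta|=1$ the argument of $\nabla p$ lies in $Q$, so the function has $1$-norm at most $\operatorname{Lip}(p)$ there. The maximum principle at $\zeta=1/\rho$ gives the claim. ∎

A polynomial has a positive semidefinite Gram matrix exactly when it is a sum of squares. Such certificates will be obtained from the following result.

**Lemma 2** ([9, Corollary 3.3]). *If a polynomial $F$ is nonnegative on $Q$ and $\eta>0$, then $F+\eta\big(1+\sum_jx_j^{2s}\big)$ is a sum of squares for all sufficiently large integers $s$.*

### 2.3 Conjugate functions

For a $2\pi$-periodic function $f$, let $\langle f\rangle$ be its mean. Its conjugate function is
$$\tilde f(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}f(s)\cot\frac{\theta-s}2\,ds .$$
The next bound is a standard consequence of the Stein–Weiss formula. For $k=1$, its constant is the reciprocal of Davis's weak type constant [6].

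**Lemma 3.** *If $f$ takes only the values $\pm1$ and $k\ge1$ is an integer, then*
$$\langle|\tilde f|^k\rangle\le B_k:=2\,k!\,(2/\pi)^{k+1}\beta(k+1).$$

*Proof.* By [12], the set $\{|\tilde f|>\lambda\}$ has normalized measure
$$\frac2\pi\arctan\frac{\cos(\pi\langle f\rangle/2)}{\sinh(\pi\lambda/2)} .$$
This is largest when $\langle f\rangle=0$. In that case $|\tilde f|$ has density $\operatorname{sech}(\pi\lambda/2)$ on $(0,\infty)$. Integrating $\lambda^k$ against the expansion $\operatorname{sech}s=2\sum_j(-1)^je^{-(2j+1)s}$ gives $B_k$. ∎

## 3 Background on Separable Decomposition Functions

**Definition 1** (cf. [15,13]). A *decomposition function* for $p$ on $\mathcal X$ is a function $g$ on $\mathcal X\times\mathcal X$ such that:

1. $g(x,x)=p(x)$;
2. $g$ is increasing in its first argument;
3. $g$ is decreasing in its second argument.

It is *separable* if $g(x,y)=q(x)-r(y)$. It is a *Gram decomposition function* if, in addition, $q$ and $r$ are polynomials whose first partial derivatives are all sums of squares.

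A Gram decomposition function is valid on all of $\mathbb R^n$. For $n=1$, it has the form constructed in [13, Theorem 1], with no restriction on the degree.

If $a\le x\le b$, then $g(a,b)\le p(x)\le g(b,a)$. The width of this enclosure is denoted by
$$W_g(a,b)=g(b,a)-g(a,b).$$
On $Q$, the tight decomposition function of [16] has width $\operatorname{osc}(p)$.

Separable decomposition functions correspond to functions $h$ for which both $h+p$ and $h-p$ are increasing, through $q=(h+p)/2$ and $r=(h-p)/2$. The condition on $h$ is equivalent to
$$|p(y)-p(x)|\le h(y)-h(x)\quad\text{whenever }x\le y,\tag{1}$$
and the width is $W_g(a,b)=h(b)-h(a)$.

### 3.1 Constructing Gram decomposition functions from local ones

The following lemma shows that polynomiality and global validity cost nothing on $Q$ when the degree is unrestricted.

**Lemma 4.** *Let $p$ be a polynomial, let $h_0$ be a Lipschitz function satisfying (1) on $Q$, and let $\varepsilon>0$. There is a polynomial $h$ such that every $\partial_i(h\pm p)$ is a sum of squares, $|h-h_0|\le\varepsilon$ on $Q$, and $\operatorname{Lip}(h)\le\operatorname{Lip}(h_0)+\varepsilon$.*

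*Proof.* Let $\varphi$ be a smooth probability density supported in $\frac12Q$. For $0<\delta<1$, put
$$S_\delta F(x)=\int F\big((1-\delta)x+\delta\xi\big)\varphi(\xi)\,d\xi .$$
The function $S_\delta h_0$ is smooth near $Q$, and $\operatorname{Lip}(S_\delta h_0)\le\operatorname{Lip}(h_0)$. Since $S_\delta$ preserves monotonicity, $\partial_iS_\delta h_0\ge|\partial_iS_\delta p|$ on $Q$.

Fix $\eta>0$. Choose $\delta$ so small that $|S_\delta h_0-h_0|\le\eta$ and $|\partial_iS_\delta p-\partial_ip|\le\eta$ on $Q$. Choose a polynomial $h_1$ whose values and first partial derivatives on $Q$ are within $\eta$ of those of $S_\delta h_0+4\eta\sum_ix_i$. Then, on $Q$,
$$|h_1-h_0|\le(4n+2)\eta,\qquad\operatorname{Lip}(h_1)\le\operatorname{Lip}(h_0)+5n\eta,\qquad\partial_i(h_1\pm p)\ge2\eta .$$
By continuity, $\partial_i(h_1\pm p)\ge\eta$ on $\rho Q$ for some $\rho>1$.

Take a matrix $A$ with strictly positive entries, so close to $\rho^{-1/2}I$ that $\|A\|_{\infty\to\infty}<1$ and $\|A^{-1}\|_{\infty\to\infty}\le\rho$. In the variables $\ell=Ax$, each polynomial $\partial_i(h_1\pm p)-\eta$ is nonnegative for $\|\ell\|_\infty\le1$. By Lemma 2, $\partial_i(h_1\pm p)+\eta\sum_j\ell_j^{2s}$ is a sum of squares for all large $s$.

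Set $h=h_1+\sum_j\ell_j^{2s+1}$. Then
$$\partial_i(h\pm p)=\partial_i(h_1\pm p)+(2s+1)\sum_jA_{ji}\ell_j^{2s},$$
which is a sum of squares once $s$ is also large enough that $(2s+1)A_{ji}\ge\eta$ for all $i,j$. Since $\|A\|_{\infty\to\infty}<1$, the added term and its gradient tend to zero uniformly on $Q$. Taking $\eta$ small and then $s$ large proves the lemma. ∎

### 3.2 The best separable width

A *chain* is a finite sequence $-\mathbf 1=x^0\le x^1\le\dots\le x^m=\mathbf 1$. The *Arzelà variation* of $p$ is
$$V(p)=\sup_{\text{chains}}\ \sum_t|p(x^t)-p(x^{t-1})| .$$
Its relation to differences of increasing functions is classical [1]. Lemma 4 carries that relation over to Gram decomposition functions.

**Proposition 1.** *Let $p$ be a polynomial. Every separable decomposition function for $p$ on $Q$ has $W_g(-\mathbf 1,\mathbf 1)\ge V(p)$. For every $\varepsilon>0$, some Gram decomposition function has $W_g(-\mathbf 1,\mathbf 1)\le V(p)+\varepsilon$.*

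*Proof.* Summing (1) along a chain gives the first statement.

For the second, let $V_p(x)$ be the variation of $p$ over chains from $-\mathbf 1$ to $x$. Appending a point to a chain shows that $V_p$ satisfies (1). Also $V_p(-\mathbf 1)=0$ and $V_p(\mathbf 1)=V(p)$.

To see that $V_p$ is Lipschitz, write $V_p(x)=V(p\circ\alpha_x)$, where $\alpha_x(\xi)_i=-1+(x_i+1)(\xi_i+1)/2$. The coefficients of $p\circ\alpha_x$ are polynomials in $x$. Moreover, $V$ is a finite seminorm on the finite-dimensional space of polynomials of degree at most $\deg p$. Hence $V_p$ is Lipschitz, and Lemma 4 applies with $h_0=V_p$. ∎

The worst-case cost of separability is therefore
$$J(n,d)=\sup\left\{\frac{V(p)}{\operatorname{osc}(p)}:\ p\text{ nonconstant, in }n\text{ variables, of degree at most }d\right\}.$$
Rescaling the coordinates shows that every nondegenerate box gives the same value. In one variable $J(1,d)=d$, since $p$ has at most $d$ monotone pieces and the Chebyshev polynomial $T_d$ gives equality.

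## 4 Tightness for Polynomials of Arbitrary Degree

The upper bound rests on the next lemma. It provides one probability measure that controls the values of every polynomial at all points of a chain of vertices. Let $\sigma^t\in\mathbb R^N$ have its first $t$ entries equal to $1$ and the remaining entries equal to $-1$.

**Lemma 5.** *Let $R>1$, $K=\big(\frac{R+1}{R-1}\big)^2$ and $N=2^L$, where $L\ge0$ is an integer. There is a probability measure $\mu$ on $\{z\in\mathbb C^N:\|z\|_\infty\le R\}$ such that*
$$|F(\sigma^t)|\le K^L\int|F|\,d\mu$$
*for all $t=1,\dots,N$ and all complex polynomials $F$.*

*Proof.* Say that a probability measure on this polydisc *represents* a point $a$ if the integral of every polynomial $F$ against it is $F(a)$. A product of representing measures represents the concatenated point, as can be checked on monomials.

Let $P^\pm$ be the law of $\zeta\mathbf 1$, where $\zeta$ is distributed on the circle $|\zeta|=R$ according to the Poisson kernel of the point $\pm1$. Then $P^\pm$ represents $\pm\mathbf 1$. Both kernels take values between $\frac{R-1}{R+1}$ and $\frac{R+1}{R-1}$, so
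$$P^-\le KP^+,\qquad P^+\le KP^-.\tag{2}$$

It will be shown by induction on $L$ that there are a probability measure $\mu$, measures $\mu_t$ representing $\sigma^t$, and measures $\mu^\pm$ representing $\pm\mathbf 1$, such that
$$\mu_t\le K^L\mu,\qquad\mu\le K\mu^\pm.\tag{3}$$
The first inequality implies the lemma. For $L=0$, take $\mu=\mu_1=\mu^+=P^+$ and $\mu^-=P^-$.

Suppose that (3) holds in dimension $N$. In dimension $2N$, define, for $1\le t\le N$,
$$\nu=\mu^+\otimes\mu^-,\qquad\nu_t=\mu_t\otimes\mu^-,\qquad\nu_{N+t}=\mu^+\otimes\mu_t .$$
The measures $\nu_1,\dots,\nu_{2N}$ represent the required points. Since $\mu_t\le K^{L+1}\mu^\pm$, each of them is at most $K^{L+1}\nu$. Next define
$$\nu^+=\mu^+\otimes\big(K^{-1}\mu^-+P^+-K^{-1}P^-\big),$$
$$\nu^-=\big(K^{-1}\mu^++P^--K^{-1}P^+\big)\otimes\mu^- .$$
By (2), the first bracket is a probability measure that is at least $K^{-1}\mu^-$. It represents $\mathbf 1$, because the contributions of $\mu^-$ and $P^-$ cancel on polynomials. Thus $\nu^+$ represents $\mathbf 1$ and $\nu\le K\nu^+$. The same argument applies to $\nu^-$, which completes the induction. ∎

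The main result can now be stated.

**Theorem 1.** *Let $d\ge2$, $k=d-1$ and $M=30+63(\ln n)/k$.*

1. *Every polynomial $p$ of degree at most $d$ satisfies $V(p)\le3M^k\operatorname{Lip}(p)$. Consequently,*
$$J(n,d)\le\tfrac32d^2M^k .$$
2. *If $n>6$, then*
$$J(n,d)\ge\frac{\pi}{2\beta(d)}\,\frac{(\ln(n/6))^k}{k!}.$$
3. *If $d\ge2\log_2n$, then $\frac18nd\le J(n,d)\le\frac\pi2nd$.*

*In particular, $J(n,d)=\Theta((\ln n)^{d-1})$ for each fixed $d\ge2$.*

*Proof.* **Part 1.** Join the points of a chain by segments. Parametrize the resulting increasing path $\gamma:[0,1]\to Q$ so that $\sum_i\gamma_i'=2n$. The sum along the chain is at most
$$I=\int_0^1\sum_i|\partial_ip(\gamma(s))|\,\gamma_i'(s)\,ds.\tag{4}$$

Let $L=\lfloor2\log_2n\rfloor+1$, so that $N=2^L\ge n^2$. Put $a^t=\gamma(t/N)$ and $\delta^t=a^t-a^{t-1}\ge0$. For $(t-1)/N\le s\le t/N$, one has $\|\gamma(s)-a^t\|_\infty\le2n/N$. Lemma 1 gives $\operatorname{Lip}(\partial_ip)\le k^2\operatorname{Lip}(p)$. Replacing $\gamma(s)$ by $a^t$ inside $\partial_ip$ therefore changes (4) by at most $4n^2k^2\operatorname{Lip}(p)/N$. Hence
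$$I\le\sum_{t=1}^N\sum_i\delta^t_i\,|\partial_ip(a^t)|+4k^2\operatorname{Lip}(p).\tag{5}$$

Define $\Pi:\mathbb C^N\to\mathbb C^n$ by $\Pi z=\frac12\sum_tz_t\delta^t$. Since $\sum_t\delta^t_i=2$ for each $i$, this map satisfies $\Pi\sigma^t=a^t$ and $\|\Pi z\|_\infty\le\|z\|_\infty$. Apply Lemma 5 to each polynomial $\partial_ip\circ\Pi$, and then apply Lemma 1. This gives
$$\sum_{t,i}\delta^t_i|\partial_ip(a^t)|\le2K^L\int\|\nabla p(\Pi z)\|_1\,d\mu(z)\le2K^L(2R+1)^k\operatorname{Lip}(p).$$

Choose $R=1+4L/k$. Then $K\le e^{4/(R-1)}=e^{k/L}$, so $K^L\le e^k$. Moreover,
$$e(2R+1)=e(3+8L/k)\le e\big(11+16(\log_2n)/k\big)\le M .$$
Since $4k^2\le M^k$, inequality (5) yields $I\le3M^k\operatorname{Lip}(p)$. The bound on $J$ follows from Lemma 1.

**Part 2.** Let $m=\lfloor n/2\rfloor$. Use $2m$ of the variables, written as $u,v\in\mathbb R^m$. Put $\theta_t=2\pi(t-1)/m$ and $I_t=[\theta_t,\theta_{t+1})$. Let $f_u$ be the step function equal to $u_t$ on $I_t$. Define
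$$p(u,v)=\big\langle f_u\,(\tilde f_v)^k\big\rangle.\tag{6}$$
This is a homogeneous polynomial of degree $d$. On the cube, $|p|\le\langle|\tilde f_v|^k\rangle$. The right side is convex in $v$, so it is largest at a vertex. Lemma 3 then gives $\operatorname{osc}(p)\le2B_k$.

Switch the variables from $-1$ to $1$ in the order $u_1,v_1,u_2,v_2,\dots$. When $u_t$ is switched, $f_v$ equals $1$ on $[0,\theta_t)$ and $-1$ elsewhere. At that moment, $\tilde f_v$ agrees on $I_t$ with the function
$$\phi(\theta)=\frac2\pi\ln\frac{\sin(\theta/2)}{\sin((\theta-\theta_t)/2)},\qquad\theta\in I_t .$$
The increments of $p$ at the $u$-steps thus sum to $2\langle\phi^k\rangle$. The conjugate of a constant is zero, so $p(\pm\mathbf 1)=0$. The increments at the $v$-steps must then sum to $-2\langle\phi^k\rangle$. Hence $V(p)\ge4\langle\phi^k\rangle$.

The mean of $\ln\sin(\theta/2)$ is $-\ln2$, and the mean of $\ln s$ on $(0,\pi/m)$ is $\ln(\pi/m)-1$. Using $\sin s\le s$ and $m\ge3n/7$ gives
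$$\langle\phi\rangle\ge\frac2\pi\ln\frac{em}{2\pi}\ge\frac2\pi\ln\frac n6 .$$

On $I_t$ with $t<m$, the number $s=(\theta-\theta_t)/2$ satisfies $s\le\theta/2\le\pi-s$, so $\phi\ge0$. On $I_m$, the function $\phi$ is odd about the midpoint. Replacing $\phi$ by zero on $I_m$ therefore leaves $\langle\phi\rangle$ unchanged and does not increase $\langle\phi^k\rangle$. Jensen's inequality now gives $\langle\phi^k\rangle\ge\langle\phi\rangle^k$. Consequently,
$$\frac{V(p)}{\operatorname{osc}(p)}\ge\frac{4(2/\pi)^k(\ln(n/6))^k}{2B_k}=\frac{\pi}{2\beta(d)}\frac{(\ln(n/6))^k}{k!}.$$

**Part 3.** Bernstein's inequality on coordinate lines gives
$$|\partial_ip(x)|\le\frac{d\operatorname{osc}(p)}{2\sqrt{1-x_i^2}} .$$
Substituting this in (4) gives $V(p)\le\frac\pi2nd\operatorname{osc}(p)$.

For the lower bound, let $m=2^l$ be the largest power of two with $2m-1\le n$. Then $m>n/4$ and $l\le d/2$. Use variables $u\in\mathbb R^m$ and $v\in\mathbb R^{m-1}$.

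Consider the binary search tree that identifies $t\in\{1,\dots,m\}$ from the vector $v=\sigma^{t-1}$ by reading $l$ entries. Let $b_t(v)$ be the product of the $l$ factors $(1\pm v_j)/2$ along the path to leaf $t$. These polynomials are nonnegative on the cube, they sum to one, and $b_t(\sigma^{t-1})=1$. Hence
$$p(u,v)=\sum_tb_t(v)\,T_{d-l}(u_t)$$
has degree at most $d$ and satisfies $|p|\le1$ on the cube.

Move the variables continuously from $-1$ to $1$ in the order $u_1,v_1,\dots,v_{m-1},u_m$. While $u_t$ moves, $p$ equals $T_{d-l}(u_t)$, which has variation $2(d-l)\ge d$. Thus $V(p)\ge md$ and $\operatorname{osc}(p)\le2$. ∎

**Remark 1.** Parts 1 and 2 are also informative when the degree grows. For $n\ge36$ and $2\le d\le\ln n$, they show that $J(n,d)^{1/(d-1)}$ lies between two absolute constant multiples of $(\ln n)/(d-1)$. Part 1 gives $J(n,d)=n^{o(1)}$ whenever $d=o(\ln n)$.

### 4.1 Tightness on all sub-boxes

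In a reachable set computation the box changes at every step. The next theorem gives a single decomposition function that serves every sub-box of $Q$. With $k$ and $M$ as in Theorem 1, let
$$\Gamma=4d^2(5M)^k .$$

**Theorem 2.** *Every polynomial $p$ of degree at most $d$, where $d\ge2$, has a Gram decomposition function such that*
$$W_g(a,b)\le\Gamma\operatorname{Lip}(p)\,\|b-a\|_\infty\quad\text{for all }a\le b\text{ in }Q .$$

*Proof.* Assume that $p$ is nonconstant, and let $\hat p(x)=p(2x)$. By Lemma 1, $\operatorname{Lip}(\hat p)\le2\cdot5^k\operatorname{Lip}(p)$. The function $U(x)=V_{\hat p}(x/2)$ is Lipschitz and satisfies (1) for $p$ on $2Q$. By Theorem 1,
$$0\le U\le6(5M)^k\operatorname{Lip}(p).$$
For $x\in Q$, define
$$h_0(x)=\frac{d^2}2\int_{-1}^1U(x+s\mathbf 1)\,ds .$$

Let $x\le y$ be in $Q$. The polynomial $\psi(s)=p(y+s\mathbf 1)-p(x+s\mathbf 1)$ has degree at most $d-1$. Expanding it in Legendre polynomials, which are bounded by one on $[-1,1]$, gives
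$$|\psi(0)|\le\sum_{j=0}^{d-1}\frac{2j+1}2\int_{-1}^1|\psi|=\frac{d^2}2\int_{-1}^1|\psi|\le h_0(y)-h_0(x).$$
Hence $h_0$ satisfies (1) on $Q$.

Since $h_0$ is Lipschitz and increasing, $\|\nabla h_0\|_1$ equals its derivative in the direction $\mathbf 1$ almost everywhere. Therefore, almost everywhere,
$$\|\nabla h_0(x)\|_1=\frac{d^2}2\big(U(x+\mathbf 1)-U(x-\mathbf 1)\big)\le\frac34\Gamma\operatorname{Lip}(p).$$
Lemma 4 with $\varepsilon=\frac14\Gamma\operatorname{Lip}(p)$ finishes the proof. ∎

Now consider the system $x[\tau+1]=f(x[\tau])$, and choose a decomposition function $g_i$ for each component $f_i$. The reachable sets from $Q$ are contained in the boxes generated by
$$\overline x[\tau+1]=g(\overline x[\tau],\underline x[\tau]),\qquad\underline x[\tau+1]=g(\underline x[\tau],\overline x[\tau]),\qquad\overline x[0]=-\underline x[0]=\mathbf 1.\tag{7}$$
If $f(0)=0$ and tight decomposition functions are used, these boxes shrink to the origin whenever $\operatorname{Lip}(f)<1$. For separable decomposition functions of fixed degree-$d$ maps, the corresponding threshold has order $(\ln n)^{-(d-1)}$.

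**Corollary 1.** *Let $d\ge2$, and consider polynomial maps $f:\mathbb R^n\to\mathbb R^n$ of degree at most $d$ with $f(0)=0$.*

1. *If $\operatorname{Lip}(f)\le1/(2\Gamma)$, there are Gram decomposition functions for which $\|\overline x[\tau]-\underline x[\tau]\|_\infty\le2^{1-\tau}$ for all $\tau$.*
2. *If $n>6$, there is such a map with*
$$\operatorname{Lip}(f)\le\frac{d^2(d-1)!}{(\ln(n/6))^{d-1}}$$
*for which every box in (7) contains $Q$, for every choice of separable decomposition functions on $\mathbb R^n$.*

*Proof.* For part 1, use Theorem 2 for each component. Suppose that a box lies in $Q$ and contains $0$. The next box contains $f(0)=0$, and its longest side is at most half as long. That side is therefore at most $1$, so the new box again lies in $Q$. Induction gives the claim.

For part 2, let every $f_i$ equal $2p/V(p)$, with $p$ as in (6). Lemma 1 and the proof of Theorem 1 give the bound on $\operatorname{Lip}(f)$. For separable $g_i$,
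$$g_i(\mathbf 1,-\mathbf 1)+g_i(-\mathbf 1,\mathbf 1)=f_i(\mathbf 1)+f_i(-\mathbf 1)=0 .$$
By Proposition 1, the difference of the same two terms is at least $V(f_i)=2$. Hence $g(\mathbf 1,-\mathbf 1)\ge\mathbf 1$ and $g(-\mathbf 1,\mathbf 1)\le-\mathbf 1$. By monotonicity, any box containing $Q$ is mapped to a box containing $Q$. ∎

## 5 Tightness for Quadratic Polynomials

For $d=2$, the lower bound in Theorem 1 has the correct leading constant. The proof needs a sharp estimate for triangular truncation in the norm
$$\|B\|_{\infty\to1}=\max_{u,v\in Q}|u^\top Bv| .$$
The order $\ln n$ goes back to [8], and the analogous constant for the spectral norm is in [2]. Here the familiar sine integral for the sign function is combined with square waves.

**Lemma 6.** *There is an absolute constant $C$ such that every $B\in\mathbb R^{n\times n}$ satisfies*
$$\Big|\sum_{t,j}B_{tj}\operatorname{sgn}(t-j)\Big|\le\Big(\frac\pi{4G}\ln n+C\Big)\|B\|_{\infty\to1}.$$

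*Proof.* Assume $\|B\|_{\infty\to1}=1$. Put
$$\psi(\omega)=\sum_{t,j}B_{tj}\sin(\omega(t-j)),\qquad\Psi=\int_{1/n}^1\psi(\omega)\frac{d\omega}\omega .$$
The subtraction formula for the sine gives $|\psi(\omega)|\le2\min(1,n\omega)$ for $\omega\ge0$. For integers $s$,
$$\operatorname{sgn}s=\frac1\pi\int_0^\pi\sin(s\omega)\cot\frac\omega2\,d\omega .$$
Since $\cot(\omega/2)-2/\omega$ is bounded on $(0,\pi]$, it follows that
$$\sum_{t,j}B_{tj}\operatorname{sgn}(t-j)=\frac2\pi\Psi+O(1).\tag{8}$$

Now test $B$ against the vectors $u_t=\operatorname{sgn}\sin(\omega t+\theta)$ and $v_j=\operatorname{sgn}\cos(\omega j+\theta)$, and average over $\theta\in[0,2\pi]$. The Fourier series of these square waves give
$$\Big|\frac8{\pi^2}\sum_{l\ge1\text{ odd}}\frac{(-1)^{(l-1)/2}}{l^2}\,\psi(l\omega)\Big|\le1.\tag{9}$$
Integrate (9) over $[1/n,1]$ against $d\omega/\omega$. The integral of $\psi(l\omega)$ equals
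$$\Psi+\int_1^l\psi(\omega)\frac{d\omega}\omega-\int_{1/n}^{l/n}\psi(\omega)\frac{d\omega}\omega ,$$
which differs from $\Psi$ by at most $4\ln l$. Since $\sum_ll^{-2}\ln l$ converges,
$$\frac{8G}{\pi^2}|\Psi|\le\ln n+O(1).$$
Combining this with (8) proves the lemma. ∎

**Theorem 3.** *As $n\to\infty$,*
$$J(n,2)=\frac\pi{2G}\ln n+O(1),\qquad\text{where }\frac\pi{2G}\approx1.715 .$$

*Proof.* The lower bound is part 2 of Theorem 1. For the upper bound, suppose $\operatorname{osc}(p)=1$ and write
$$p(x)=p(0)+b^\top x+\sum_ic_ix_i^2+p_2(x),\qquad p_2(x)=\sum_{t<j}a_{tj}x_tx_j .$$
Set $a_{jt}=a_{tj}$ and $a_{tt}=0$.

First, the linear and diagonal terms are removed. The identity $p(x)-p(-x)=2b^\top x$ gives $\|b\|_1\le\frac12$. Averaging $p$ over independent signs on a set $S$ of coordinates, with the other coordinates zero, gives $p(0)+\sum_{i\in S}c_i$. Comparing $S=\{i:c_i>0\}$ with $S=\{i:c_i<0\}$ shows that $\|c\|_1\le1$. Thus
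$$V(p)\le V(p_2)+2\|b\|_1+2\|c\|_1\le V(p_2)+3 .$$

Next, chains are rounded to vertices. Given a chain $(x^t)$, draw $\xi$ uniformly from $Q$ and set $X^t_i=\operatorname{sgn}(x^t_i-\xi_i)$. Almost surely, $(X^t)$ is a chain of vertices. Since $p_2$ is affine in each variable, $p_2(x^t)=\mathbb E\,p_2(X^t)$. By the triangle inequality, $V(p_2)$ is attained on a chain of vertices. After refining that chain and relabeling the variables, step $t$ switches only $x_t$.

The increment at step $t$ is $2\sum_ja_{tj}\operatorname{sgn}(t-j)$. Let $S$ be the set of steps with a nonnegative increment. In the sum of the absolute increments, pairs $\{t,j\}$ lying on the same side of $S$ cancel. What remains is
$$V(p_2)=4\sum_{t,j}B_{tj}\operatorname{sgn}(t-j),$$
where $B_{tj}=a_{tj}$ for $t\in S$ and $j\notin S$, and $B_{tj}=0$ otherwise.

Finally, split $x=(u,v)$ according to $S$ and its complement. Then
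$$4\sum_{t\in S,\,j\notin S}a_{tj}u_tv_j=p(u,v)+p(-u,-v)-p(-u,v)-p(u,-v).$$
The right side has absolute value at most $2$ on $Q$, so $\|B\|_{\infty\to1}\le\frac12$. Lemma 6 gives $V(p)\le\frac\pi{2G}\ln n+2C+3$. ∎

## 6 Examples

The following examples can be checked by hand.

### 6.1 Example 1: A product of two variables

Let $p(x)=x_1x_2$, so that $\operatorname{osc}(p)=2$. The chain $(-1,-1),(1,-1),(1,1)$ gives $V(p)\ge4$. The function $h=x_1+x_2$ satisfies (1) on $Q$, so $V(p)=4$.

An explicit Gram decomposition function is obtained from
$$h(x)=x_1+x_2+\tfrac16\big(x_1^3+x_2^3+(x_1+x_2)^3\big).$$
Indeed,
$$\partial_1(h\pm p)=(x_1+x_2/2)^2+(1\pm x_2/2)^2,$$
and the other derivative is symmetric. The width on $Q$ is $22/3$. By Proposition 1, higher degrees bring the width arbitrarily close to $4$. For comparison, the non-separable cubic in [13, Example 4] has width approximately $4.71$.

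### 6.2 Example 2: Comparison with Jacobian bounds

Let $H$ be an $m\times m$ Hadamard matrix, let $n=3m$, and consider
$$p(u,v,w)=\frac1{m^2}\sum_tu_t\,(Hv)_t\,(Hw)_t .$$
The Cauchy–Schwarz inequality gives $|p|\le1$ on $Q$. If $v$ is the $t$th row of $H$ and $w=\pm v$, then $\partial p/\partial u_t=\pm1$.

A decomposition function $p(x)+c^\top(x-y)$ on $Q$ therefore needs $c\ge0$, with $m$ entries at least $1$. Its width on $Q$ is at least $4m-2$. The same lower bound applies to the refined construction in [15, Theorem 2]. In contrast, Theorem 1 and Proposition 1 give a globally valid Gram decomposition function of width $O((\ln n)^2)$.

### 6.3 Example 3: A reachable set that no separable decomposition captures

Let $n=2m$ with $m\ge2$, let $s_m=\sum_{j=2}^m1/j$, and consider
$$p(u,v)=\sum_{t\ne j}\frac{u_tv_j}{t-j}.$$
Hilbert's inequality gives $|p|\le\pi m$ on $Q$, and antisymmetry gives $p(\pm\mathbf 1)=0$. Along the chain that switches $u_1,v_1,u_2,v_2,\dots$, the increments at the $u$-steps sum to
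$$2\sum_{t\ne j}|t-j|^{-1}=4ms_m .$$
Hence $V(p)\ge8ms_m$.

Take $m=10$, and let every component of $f:\mathbb R^{20}\to\mathbb R^{20}$ equal $p/(4ms_m)$. Then
$$\|f(x)\|_\infty\le0.41\,\|x\|_\infty^2,$$
so all trajectories from $Q$ converge quadratically to the origin. However, $V(f_i)\ge2$ and $f_i(\pm\mathbf 1)=0$. By the argument in part 2 of Corollary 1, every box in (7) contains $Q$, whichever separable decomposition functions are chosen.

## 7 Conclusions

It was shown that the separable Gram form extends to polynomials in any number of variables. At fixed degree $d\ge2$, its worst-case overestimation on a box is of order $(\ln n)^{d-1}$, with leading constant $\pi/(2G)$ for quadratics. This loss comes from separability itself, so it cannot be removed by a higher degree or by a different objective function in a semidefinite program. It is nevertheless much smaller than the worst-case loss of Jacobian bounds for $d\ge3$.

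Several questions remain. The proofs do not bound the degree of $q$ and $r$, and they do not give an efficient way to compute them. The leading constant for $d\ge3$ is not determined. It would also be useful to know whether the logarithmic factors persist when $p$ may be split into several pieces, each monotone with respect to its own orthant.
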